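\documentclass[12pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\wh}{\widehat}

\title{\bf Limit law and influence function of the two-step generalized S-estimator under cellwise and casewise contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-step generalized S-estimator of multivariate location and scatter removes suspicious cells and then fits the incomplete table robustly. It is known to be consistent at elliptical models that satisfy a tail condition. We show that this condition is necessary, and that it implies root-$n$ consistency. We then find the limit law at the normal model, allowing for local cellwise and casewise contamination. Location and shape behave like the S-estimator for complete data, but the size of the scatter matrix has a non-normal limit with a downward bias. This settles a conjecture of Agostinelli, Leung, Yohai and Zamar on the influence function: it is true for location and shape and false for the scatter matrix.
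\end{abstract}

\section{Introduction}

The outliers in a data table can be entire rows or isolated entries, and an estimator of location and scatter should resist both kinds. \citet{ALYZ} proposed to do this in two steps. An adaptive univariate filter declares some cells missing, and the generalized S-estimator (GSE) of \citet{DYZ} is applied to what remains. The result is called 2SGS. This article determines its first-order asymptotic behavior.

\subsection*{Two contamination models}

Let $H_0$ be the distribution of a clean row in $\mathbb R^p$, $p\ge2$. In the Tukey--Huber contamination model (THCM), a row is replaced with probability $\epsilon$ by a draw from another distribution $\widetilde H$. In the independent contamination model (ICM) of \citet{AVYZ}, each cell is replaced by the corresponding coordinate of such a draw, independently and with probability $\epsilon$. The filter is aimed at ICM and the GSE at THCM.

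\subsection*{Earlier asymptotic results}

The main theorem of \citet{ALYZ} states that 2SGS is strongly consistent at an elliptical $H_0$ if the fraction of rows with a flagged cell tends to zero. This happens when the marginal tails are no heavier than those of the filter's reference distribution. The theorem gives no rate. The authors conjectured that 2SGS has the same influence function as the S-estimator for complete data, whose theory is due to \citet{Davies} and \citet{Lop89}. They were guided by \citet{GY}, who introduced the adaptive cutoff in regression and showed that it has no first-order effect under normal errors. \citet{Gervini} used the same cutoff to reweight whole multivariate cases.

Other consistent filters were constructed by \citet{LYZ}, who also brought in Rocke's loss function, and by \citet{SA}. \citet{LZZ} obtained asymptotic normality for a modified procedure, which turns the filter off when few rows are affected. On clean data that procedure eventually equals the S-estimator, so the effect of the filter does not enter its analysis. Large-sample results also exist for estimators built on other principles \citep{RR,CHR,GAB}; see \citet{HRR} for a survey. For 2SGS itself we know of no earlier rate, limit law or influence function.

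\subsection*{Effect of the filter}

On normal data the filter flags of the order of $\sqrt n$ cells, and it selects them by their values. This is enough to change a limit law. We show that everything depends on how the marginal tail compares with the reference tail. For an elliptical model with positive density there are three cases.
\begin{enumerate}[(a)]
\item The marginal tail lies strictly below the reference tail. Then 2SGS is asymptotically equivalent to the S-estimator.
\item It lies below the reference tail and touches it, as at the normal model. Then 2SGS is root-$n$ consistent. The equivalence holds for location and shape and fails for size.
\item It exceeds the reference tail somewhere. Then 2SGS is inconsistent whenever the variables are sufficiently correlated.
\end{enumerate}

Section \ref{sec:est} defines the estimator. Section \ref{sec:asy} gives an expansion valid for every filter, the three cases above, and the limit law. Section \ref{sec:if} gives the influence function, and Section \ref{sec:con} has some closing remarks. The proofs are collected in Section \ref{sec:app}.

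\section{The two-step estimator}\label{sec:est}

We describe both steps for a distribution $H$ on $\mathbb R^p$. The estimator is obtained by taking for $H$ the empirical distribution of the rows $X_1,\dots,X_n$.

\subsection{Step I: Flagging cells}

Put $q=\Phi^{-1}(3/4)$. Let $T_j$ be a median of the $j$th coordinate $x_j$ under $H$, and let $qS_j$ be a median of $|x_j-T_j|$. Fix a continuous reference survival function $\bar F$ on $[0,\infty)$ and a number $\eta>q$. The \emph{default filter} has $\bar F(t)=2\Phi(-t)$ and $\eta=\Phi^{-1}(0.975)$. With $\bar F_{H,j}(t)=H(|x_j-T_j|>tS_j)$, define
\begin{equation}\label{eq:filter}
d_j=\sup_{t\ge\eta}\{\bar F_{H,j}(t)-\bar F(t)\}^+,\qquad
t_j=\inf\{t\ge0:\bar F_{H,j}(t)\le d_j\},
\end{equation}
where $\inf\emptyset=\infty$. The cell $x_j$ is flagged if $|x_j-T_j|>t_jS_j$. Our results also hold if equality is flagged. The vector $U\in\{0,1\}^p$ has zeros at the flagged cells of $X$, and $\one$ denotes the vector of ones.

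\subsection{Step II: Fitting the incomplete table}

For $u\in\{0,1\}^p$, let $p(u)$ be the number of ones. The superscript $(u)$ selects the corresponding subvector or submatrix. For a positive definite $k\times k$ matrix $C$, put $d(x,m,C)=(x-m)'C^{-1}(x-m)$ and $d^*(x,m,C)=|C|^{1/k}d(x,m,C)$.

Given a loss function $\rho$ and $0<b<1$, define $c_1<\dots<c_p$ by $E\rho(\chi^2_k/c_k)=b$. Rows with no remaining cell are ignored, and we put $c_0=0$. Given an initial scatter matrix $\Omega$, the generalized scale of $(\mu,\Sigma)$ is the infimum of the $s>0$ such that
\begin{equation}\label{eq:scale}
E\left[c_{p(U)}\left\{\rho\left(\frac{d^*(X^{(U)},\mu^{(U)},\Sigma^{(U)})}{s\,c_{p(U)}\,|\Omega^{(U)}|^{1/p(U)}}\right)-b\right\}\right]\le0 .
\end{equation}
The GSE minimizes this scale. This leaves a scalar factor in $\Sigma$ free, and the factor is chosen to give equality in \eqref{eq:scale} for $\Omega=\Sigma$ and $s=1$. When $U\equiv\one$ the GSE is the S-estimator. If there are several solutions, our statements apply to each of them.

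\section{Asymptotic behavior of GSE on filtered data}\label{sec:asy}

Assumptions \ref{as:rho} and \ref{as:ell} below are in force throughout the paper.

\begin{assumption}\label{as:rho}
The function $\rho:[0,\infty)\to[0,1]$ has a Lipschitz derivative, and $\rho''$ is continuous outside a finite set. For some $0\le a_0<a_1$ we have $\rho=0$ on $[0,a_0]$, $\rho'>0$ on $(a_0,a_1)$ and $\rho=1$ on $[a_1,\infty)$.
\end{assumption}

\begin{assumption}\label{as:ell}
$H_0$ has density $|\Sigma_0|^{-1/2}f_0(d(x,\mu_0,\Sigma_0))$, with $f_0$ bounded and non-increasing. The free factor in $\Sigma_0$ is fixed by $E_{H_0}\rho(d(X,\mu_0,\Sigma_0)/c_p)=b$, and $f_0$ is not constant on $(a_0c_p,a_1c_p)$.
\end{assumption}

\begin{assumption}\label{as:omega}
The condition number of the initial estimator $\wh\Omega$ is a.s.\ bounded for large $n$. For conclusions in probability or in distribution, it need only be bounded in probability.
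\end{assumption}

\begin{remark}
Assumption \ref{as:rho} covers the bisquare and Rocke losses. For the bisquare $a_0=0$, so the last part of Assumption \ref{as:ell} holds if $f_0$ is strictly decreasing at zero, as in \citet{ALYZ}. Our $\Sigma_0$ is their limit $\sigma_0\Sigma_{00}$. At the normal model it is the covariance matrix.
\end{remark}

\begin{remark}
The estimator $\wh\Omega$ need not be consistent. The usual choice, the extended minimum volume ellipsoid, minimizes a weighted median of normalized distances, with weights depending only on $p(U_i)$. When the fraction of incomplete rows vanishes, its ellipsoid has bounded volume and eventually contains a third of the sample. Lemma \ref{lem:pop}(c) and \eqref{eq:rao} below then give Assumption \ref{as:omega}.
\end{remark}

Write $\Sigma_0=BB'$ with $B$ lower triangular, and put $Y=B^{-1}(X-\mu_0)$ and $R=\|Y\|$. Every pair $(\mu,\Sigma)$ has a unique representation
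\[
\mu=\mu_0+Bm,\qquad \Sigma=e^\tau Be^AB',\qquad A=A',\quad \operatorname{tr}A=0 .
\]
We call $m$, $A$ and $\tau$ the \emph{location}, \emph{shape} and \emph{size}. Put $\beta=(m,A)$ and $\theta=(\beta,\tau)$, so that the true value is $\theta=0$. Matrices carry the Frobenius norm. We write $\wh\theta$ for the GSE on the filtered table and $\wh\theta_S$ for the S-estimator on the unfiltered table.

With $w(v)=\rho'(v/c_p)$ and expectations under $H_0$, let
\[
\alpha_1=E\Big[w(R^2)+\frac{2R^2w'(R^2)}p\Big],\qquad
\alpha_2=E\Big[\frac{R^2w(R^2)}p+\frac{2R^4w'(R^2)}{p(p+2)}\Big],
\]
and $\alpha_3=E[R^2w(R^2)]$. These constants are positive by Lemma \ref{lem:pop}. Rescaling $\Omega$ does not change the GSE, so we always take $|\Omega|=|\Sigma_0|$. For a pattern $u$ with $k=p(u)\ge1$, let $\Pi_u$ be the orthogonal projection on the span of the rows of $B$ selected by $u$. Put
\[
y_u=\Pi_uB^{-1}(x-\mu_0),\quad r_u=\big(|\Sigma_0^{(u)}|/|\Omega^{(u)}|\big)^{1/k},\quad w_u=r_u\,\rho'(r_u\|y_u\|^2/c_k),
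\]
\begin{equation}\label{eq:psi}
\psi_\Omega(x,u)=\left(\frac{w_u}{\alpha_1}y_u,\ \ \frac{w_u}{\alpha_2}\Big(y_uy_u'-\frac{\|y_u\|^2}k\Pi_u\Big),\ \ \frac{c_k}{\alpha_3}\Big\{\rho\Big(\frac{\|y_u\|^2}{c_k}\Big)-b\Big\}\right),
\end{equation}
and $\psi_\Omega(x,0)=0$. The function $\psi(x)=\psi_\Omega(x,\one)$ does not depend on $\Omega$. It is the influence function of the S-estimator. Superscripts $\beta$ and $\tau$ denote the first two blocks and the last block.

The first theorem applies to any filter. The flags may depend on the data in any way, and their fraction need not tend to zero.

\begin{theorem}\label{th:any}
Let $X_1,X_2,\dots$ be i.i.d.\ from $H_0$. For all $K\ge1$ and $\gamma>0$ there is $\pi_0>0$ such that, a.s.\ for all large $n$, the following holds. For every $\Omega$ with condition number at most $K$ and all patterns $U_1,\dots,U_n$ with $\pi_n=\#\{i:U_i\ne\one\}/n\le\pi_0$, the GSE exists and
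\[
\Big\|\wh\theta-\wh\theta_S-\frac1n\sum_{i=1}^n\{\psi_\Omega(X_i,U_i)-\psi(X_i)\}\Big\|\le\gamma\,\pi_n .
\]
In particular $\|\wh\theta-\wh\theta_S\|\le(C+\gamma)\pi_n$, where $C$ depends only on $K$, $H_0$, $\rho$ and $b$.
\end{theorem}

\noindent{\bf Proof:} Given in Section \ref{pf:any}.

\medskip
From now on the filter is \eqref{eq:filter}. Let $Z_j$ be the $j$th coordinate of $X-\mu_0$ divided by the value of $S_j$ at $H_0$. Under $H_0$ the $Z_j$ have a common distribution function $G_0$, with density $g$. Put
\[
\bar F_0(t)=P(|Z_j|>t),\qquad d_0=\sup_{t\ge\eta}\{\bar F_0(t)-\bar F(t)\}^+ .
\]
The tail condition of \citet{ALYZ} is $d_0=0$.

\begin{theorem}\label{th:tail}
Let $X_1,X_2,\dots$ be i.i.d.\ from $H_0$.
\begin{enumerate}[(i)]
\item If $d_0=0$ and Assumption \ref{as:omega} holds, then $\wh\theta=O_P(n^{-1/2})$ and $\wh\theta=O(\sqrt{\log\log n/n})$ a.s.
\item If $d_0>0$, there are $r_0<1$ and $c>0$, not depending on $(\mu_0,\Sigma_0)$, with the following property. If all correlations of $\Sigma_0$ exceed $r_0$ in absolute value, then for any $\wh\Omega$,
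\[
\liminf_{n\to\infty}\,(\|\wh A\|+|\wh\tau|)\ge c\quad\text{a.s.}
\]
\item In (ii), define $t_*$ by $P(|Y_1|>t_*)=d_0$, where $Y_1$ is the first coordinate of $Y$. If $P(R>t_*\mid |Y_1|\le t_*)>b$, then $r_0$ and $c$ can be chosen so that $\liminf\|\wh A\|\ge c$ a.s.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof:} Given in Section \ref{pf:tail}.

\begin{remark}
For a given $f_0$, 2SGS is therefore consistent for all $\Sigma_0$ if and only if $d_0=0$. With the default filter, every multivariate $t$ distribution has $d_0>0$. For fixed degrees of freedom and large $p$ it also satisfies the condition in (iii), because $d_0$ does not depend on $p$ and $R/t_*\to\infty$ in probability. In that case no scalar correction of the scatter estimate restores consistency.
\end{remark}

When $d_0=0$, the limit law is governed by the \emph{contact set}
\[
\cT=\{t\ge\eta:\bar F_0(t)=\bar F(t)\}.
\]
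We write $\partial\cT$ for its boundary in $\mathbb R$. For normal data and the default filter, $\cT=[\eta,\infty)$.

\begin{assumption}\label{as:local}
The rows are i.i.d.\ from $H^{(n)}$, where $\sqrt n(H^{(n)}-H_0)$ converges in total variation to a signed measure $\nu$. For every $j$ and every $t\in\{q\}\cup\partial\cT$, $\nu(|Z_j|=t)=0$.
\end{assumption}

Clean data correspond to $\nu=0$. The assumption also covers THCM, ICM, or both together, with $\epsilon$ proportional to $n^{-1/2}$ and a fixed $\widetilde H$ that does not charge the excluded values.

Let $\mathbb G$ be the $H_0$-Brownian bridge, the centered Gaussian process indexed by functions $f$ with covariance $\operatorname{Cov}_{H_0}(f_1,f_2)$. Put $\Gamma(f)=\mathbb G(f)+\int f\,d\nu$ and $\lambda(t)=tg(t)/(qg(q))$. Define
\begin{equation}\label{eq:D}
\xi_{j,t}=I(|Z_j|>t)-\lambda(t)I(|Z_j|>q),\qquad D_j=\sup_{t\in\cT}\{\Gamma(\xi_{j,t})\}^+,
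\end{equation}
with $D_j=0$ if $\cT$ is empty. Finally, let
\begin{equation}\label{eq:kappa}
\kappa_j=\frac{1-b}{\alpha_3}\times
\begin{cases}c_p&\text{if }\Sigma_{0,jl}=0\text{ for all }l\ne j,\\ c_p-c_{p-1}&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{th:limit}
Suppose that $f_0>0$ everywhere, that $d_0=0$, and that Assumptions \ref{as:omega} and \ref{as:local} hold. Then:
\begin{enumerate}[(i)]
\item $\sqrt n(\wh\beta-\wh\beta_S)\to0$ in probability, and $\sqrt n\,\wh\beta$ is asymptotically normal with mean $\int\psi^\beta d\nu$ and covariance $\operatorname{Cov}_{H_0}(\psi^\beta)$.
\item $\sqrt n(\wh\tau-\wh\tau_S)\to0$ in probability if and only if $\cT$ is empty.
\item If $H_0=N_p(\mu_0,\Sigma_0)$ and the default filter is used, then
\[
\sqrt n\,(\wh\beta,\wh\tau)\ \to_d\ \Big(\Gamma(\psi^\beta),\ \Gamma(\psi^\tau)-\sum_{j=1}^p\kappa_jD_j\Big).
\]
The last coordinate of the limit is not normally distributed. For clean data its mean is strictly negative.
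\end{enumerate}
\end{theorem}

\noindent{\bf Proof:} Given in Section \ref{pf:limit}.

\section{Influence function under THCM and ICM}\label{sec:if}

Let $H_{\epsilon,x}$ be the THCM or ICM distribution with $\widetilde H$ equal to the point mass at $x$. In either model, the influence function $\mathrm{IF}$ of a functional is the right derivative at $\epsilon=0$ of its value at $H_{\epsilon,x}$. For ICM this definition is due to \citet{AVYZ}.

\begin{theorem}\label{th:if}
Let $H_0=N_p(\mu_0,\Sigma_0)$ and use the default filter. Put $z_j=(x_j-\mu_{0j})/\sqrt{\Sigma_{0,jj}}$. Suppose that no $|z_j|$ equals $q$ or $\eta$, and that the condition number of the initial matrix at $H_{\epsilon,x}$ stays bounded as $\epsilon\to0$. Then, under THCM and under ICM, the influence function of 2SGS exists and
\begin{align*}
\mathrm{IF}(x;\mu_{\rm 2SGS})&=\mathrm{IF}(x;\mu_S),\\
\mathrm{IF}(x;\Sigma_{\rm 2SGS})&=\mathrm{IF}(x;\Sigma_S)-\Big\{\sum_{j=1}^p\kappa_j\,\delta(z_j)\Big\}\Sigma_0,
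\end{align*}
where
\[
\delta(z)=\begin{cases}
\lambda(\eta)/2-\bar F(\eta)\approx0.217,&|z|<q,\\
0,&q<|z|<\eta,\\
1-\bar F(|z|)-\lambda(|z|)/2\in(0.68,1),&|z|>\eta .
\end{cases}
\]
\end{theorem}

\noindent{\bf Proof:} Given in Section \ref{pf:if}.

\medskip
The conjecture of \citet{ALYZ} thus holds for location and for smooth scale-free functions of the scatter matrix, such as correlations. For the scatter matrix itself it fails, unless all the $|z_j|$ lie between $q$ and $\eta$.

The proof shows where the extra term comes from. Contamination of mass $\epsilon$ at $z_j$ makes the filter remove a mass of about $\epsilon\delta(z_j)$ from column $j$. For $|z_j|<q$ this is because the median absolute deviation shrinks. The filter removes the most extreme cells, and for small $\epsilon$ these are clean cells lying beyond $z_j$. Their rows had the largest possible contribution to \eqref{eq:scale}, so the size decreases.

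\section{Conclusions}\label{sec:con}

In large normal samples, the standard errors of the S-estimator are valid for the location, correlations and regression slopes computed from 2SGS. There is no need to turn the filter off. For variances and for the determinant, the correct limit is the non-normal one of Theorem \ref{th:limit}(iii). For data with heavier tails than the reference, consistency for all $\Sigma_0$ requires a change in the procedure.

We have assumed more smoothness of $\rho$ than \citet{ALYZ}, and a well-conditioned initial estimator. The results concern fixed $p$ and exact minimization. Theorems \ref{th:limit} and \ref{th:if} treat vanishing contamination of fixed magnitude, so they do not measure the protection that the filter gives against a fixed fraction of large outliers. Also, the cutoffs grow only like $\sqrt{\log n}$ at the normal model, so the limits may be approached slowly. The expansion in Theorem \ref{th:any} does not rely on the cutoffs diverging.

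\section{Appendix: Proofs}\label{sec:app}

Let $\ell(x,u;\beta,\tau,\Omega)$ be the integrand in \eqref{eq:scale}, with $s=e^\tau$, $\mu=\mu_0+Bm$ and $\Sigma=V(\beta):=Be^AB'$. Then $|\ell|\le c_p$. For a complete row $\Omega$ drops out:
\[
\ell(x,\one;\beta,\tau)=c_p\{\rho(e^{-\tau}Q_\beta/c_p)-b\},\qquad Q_\beta=(y-m)'e^{-A}(y-m).
\]
Let $L(\beta,\tau,\Omega)$ be the expectation of $\ell$ under a given law of $(X,U)$. It is continuous, and non-increasing in $\tau$. If the minimal scale is $e^{\widetilde\tau}>0$, then $L>0$ for all $\beta$ and all $\tau<\widetilde\tau$. Hence the GSE $(\wh\beta,\wh\tau)$ satisfies
\begin{equation}\label{eq:char}
0=L(\wh\beta,\widetilde\tau,\Omega)=\min_\beta L(\beta,\widetilde\tau,\Omega),\qquad L(\wh\beta,\wh\tau,V(\wh\beta))=0 .
\end{equation}
At $\beta=0$, the function $d(x^{(u)},\mu^{(u)},V^{(u)})$ equals $\|y_u\|^2$ and has differential $-2m'y_u-y_u'Ay_u$. The differential of $\log|V^{(u)}|$ is $\operatorname{tr}(\Pi_uA)$. With $\Lambda(m,A)=(2\alpha_1m,\alpha_2A)$, this gives
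\begin{equation}\label{eq:score}
\nabla_\beta\ell(x,u;0,0,\Omega)=-\Lambda\psi^\beta_\Omega(x,u),\qquad \ell(x,u;0,0,\Sigma_0)=\alpha_3\psi_\Omega^\tau(x,u).
\end{equation}
We shall often use the identity
\begin{equation}\label{eq:layer}
1-\rho(a)=\int_0^\infty I(a\le v)\rho'(v)\,dv .
\end{equation}
We also use a theorem of \citet{Rao}: if $H_n$ converges weakly to an absolutely continuous $H_0$, then
\begin{equation}\label{eq:rao}
\sup\{|H_n(E)-H_0(E)|:E\text{ measurable and convex}\}\to0 .
\end{equation}
Finally, integrating out $p-1$ coordinates shows that $g$ is even, bounded, continuous and non-increasing on $[0,\infty)$. Hence $g(0)\ge g(q)>0$, and $tg(t)\to0$ as $t\to\infty$.

\subsection{Proof of Theorem \ref{th:any}}\label{pf:any}

The first lemma collects facts about $L_0(\beta,\tau)=E_{H_0}\ell(X,\one;\beta,\tau)$ that go back to \citet{Davies} and \citet{Lop89}. We prove them under our assumptions.

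\begin{lemma}\label{lem:pop}
\begin{enumerate}[(a)]
\item $\nabla_\beta L_0(0,\tau)=0$ for all $\tau$, $\nabla^2_\beta L_0(0,0)=\Lambda$ and $\partial_\tau L_0(0,0)=-\alpha_3$. The constants $\alpha_1,\alpha_2,\alpha_3$ are positive.
\item $L_0(0,\tau)$ has the sign of $-\tau$, and $L_0(\beta,\tau)>0$ if $\beta\ne0$ and $\tau\le0$.
\item For $\tau_1\in\mathbb R$ and $c>0$, the set of $(\beta,\tau)$ with $\tau\le\tau_1$ and $H_0(Q_\beta\le a_1c_pe^\tau)\ge c$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Up to third-order terms,
\[
Q_\beta=R^2-2m'Y-Y'AY+\|m\|^2+2m'AY+\tfrac12Y'A^2Y .
\]
By spherical symmetry, $E(YY'\mid R)=R^2I/p$ and $E\{(Y'AY)^2\mid R\}=2R^4\|A\|^2/\{p(p+2)\}$. Taylor's formula and dominated convergence give the stated derivatives. The density of $R^2$ is proportional to $v^{p/2-1}f_0(v)$. So, for $i=1,2$, $\alpha_i$ is a positive multiple of
\[
\int_0^\infty\{v^{p/2+i-1}w(v)\}'f_0(v)\,dv=\int_0^\infty v^{p/2+i-1}w(v)\,d(-f_0)(v).
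\]
This is positive because $w>0$ on $(a_0c_p,a_1c_p)$, where $f_0$ is not constant. Since $f_0$ is positive on part of that interval, $\alpha_3>0$ as well.

(b) The first claim follows from $L_0(0,0)=0$, monotonicity and $\alpha_3>0$. By \eqref{eq:layer},
\[
L_0(\beta,0)=c_p\int\{P(R^2\le c_pv)-P(Q_\beta\le c_pv)\}\rho'(v)\,dv .
\]
The ball and the ellipsoid have equal volumes and $f_0$ is non-increasing, so the term in braces is non-negative. It is also continuous in $v$. Choose $v_0\in(a_0,a_1)$ such that $f_0(s)>f_0(s')$ whenever $s<c_pv_0<s'$. If $\beta\ne0$ the two sets differ, and the term is positive at $v_0$. Thus $L_0(\beta,\tau)\ge L_0(\beta,0)>0$ for $\tau\le0$.

(c) Projections of $Y$ on unit vectors have a common bounded density, so the shortest axis of the ellipsoid is bounded below. Its volume is bounded, so its longest axis is bounded above. It meets a fixed ball of probability greater than $1-c$, so its center is bounded.
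\end{proof}

\begin{lemma}\label{lem:exp}
Let $P_n$ be laws of $(X,U)$ whose $X$-marginals $H_n$ converge weakly to $H_0$, with $\pi_n=P_n(U\ne\one)\to0$. Let $\Omega_n$ have bounded condition numbers. For large $n$, the GSE $\theta_n$ of $(P_n,\Omega_n)$ and the S-functional $\theta_n^S$ of $H_n$ exist, and
\begin{align}
\theta_n^S&=\int\psi\,dH_n+o\Big(\Big\|\int\psi\,dH_n\Big\|\Big),\label{eq:expS}\\
\theta_n-\theta_n^S&=\int\{\psi_{\Omega_n}(x,u)-\psi(x)\}\,dP_n+o(\pi_n).\label{eq:expG}
\end{align}
\end{lemma}

\begin{proof}
Put $L_n=\int\ell\,dP_n$, $L_n^c=\int\ell(x,\one;\cdot)\,dH_n$ and $\Delta_n=L_n-L_n^c$.

\emph{Consistency.} We have $|\Delta_n|\le2c_p\pi_n$. By \eqref{eq:layer} and \eqref{eq:rao}, $L_n\to L_0$ uniformly in $(\beta,\tau,\Omega)$. Moreover
\[
L_0(\beta,\tau)\ge c_p\{1-b-H_0(Q_\beta\le a_1c_pe^\tau)\}.
\]
By Lemma \ref{lem:pop}(c), the closed sets $\{(\beta,\tau):\tau\le1,\ L_n(\beta,\tau,\Omega_n)\le0\}$ eventually lie in a fixed compact set. By Lemma \ref{lem:pop}(b), they eventually contain $(0,\gamma)$ for each $0<\gamma\le1$. So the minimal scale is attained, at some $\widetilde\theta_n=(\beta_n,\widetilde\tau_n)$. Every limit point of $\widetilde\theta_n$ has $\tau\le0$ and $L_0\le0$, and is therefore $0$.

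Next, $L_n(\beta_n,\pm\gamma,V(\beta_n))\to L_0(0,\pm\gamma)$, and these two limits have opposite signs. Hence the final size $\tau_n$ exists and tends to $0$. The case $U\equiv\one$ gives $\theta_n^S\to0$.

\emph{Linearization.} For parameters in a compact set, $\ell=c_{p(u)}(1-b)$ unless $x^{(u)}$ lies in a fixed compact set. So $\ell$ and its gradient in $\theta$ are bounded and Lipschitz in $(\theta,\Omega)$ there, uniformly in $(x,u)$. It follows that $\Delta_n$, $\nabla_\beta\Delta_n$ and their Lipschitz constants are $O(\pi_n)$ on compact sets.

For any two sequences $\theta_n',\theta_n''\to0$ we claim that
\begin{equation}\label{eq:lin}
\begin{aligned}
L_n^c(\theta_n')-L_n^c(\theta_n'')&=-\alpha_3(\tau_n'-\tau_n'')+o(\|\theta_n'-\theta_n''\|),\\
\nabla_\beta L_n^c(\theta_n')-\nabla_\beta L_n^c(\theta_n'')&=\Lambda(\beta_n'-\beta_n'')+o(\|\theta_n'-\theta_n''\|).
\end{aligned}
\end{equation}
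Indeed, the first two derivatives of $\ell(x,\one;\theta)$ in $\theta$ are bounded, if we set $\rho''=0$ at its exceptional points. They are jointly continuous at $(x,0)$ for all $x$ outside finitely many ellipsoidal surfaces. Linearize each integrand in \eqref{eq:lin} using its derivative at $\theta=0$, and divide the remainder by $\|\theta_n'-\theta_n''\|$. The quotient is uniformly bounded, and it tends to zero along every sequence $x_n\to x$ with $x$ outside these surfaces. By weak convergence its $H_n$-integral tends to zero. For the same reason, the $H_n$-integrals of the derivatives at $0$ converge to the derivatives of $L_0$. Lemma \ref{lem:pop}(a) now gives \eqref{eq:lin}.

\emph{Conclusion.} Both $L_n^c$ and $\nabla_\beta L_n^c$ vanish at $\theta_n^S$. Applying \eqref{eq:lin} to $\theta_n^S$ and $0$, and using \eqref{eq:score}, we get \eqref{eq:expS}. By \eqref{eq:char},
\[
L_n^c(\widetilde\theta_n)=O(\pi_n),\qquad \nabla_\beta L_n^c(\widetilde\theta_n)=-\nabla_\beta\Delta_n(0,0,\Omega_n)+o(\pi_n).
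\]
Applying \eqref{eq:lin} to $\widetilde\theta_n$ and $\theta_n^S$ gives first $\widetilde\theta_n-\theta_n^S=O(\pi_n)$, and then
\[
\Lambda(\beta_n-\beta_n^S)=-\nabla_\beta\Delta_n(0,0,\Omega_n)+o(\pi_n).
\]
Since $V(\beta_n)\to\Sigma_0$, the last equation in \eqref{eq:char} gives $L_n^c(\theta_n)=-\Delta_n(0,0,\Sigma_0)+o(\pi_n)$. By \eqref{eq:lin} again,
\[
\alpha_3(\tau_n-\tau_n^S)=\Delta_n(0,0,\Sigma_0)+o(\pi_n).
\]
By \eqref{eq:score}, the last two displays are \eqref{eq:expG}.
\end{proof}

\emph{Proof of Theorem \ref{th:any}.}
There is $\pi_0>0$ with the following property. Suppose the $X$-marginal is within Prokhorov distance $\pi_0$ of $H_0$, $P(U\ne\one)\le\pi_0$, and $\Omega$ has condition number at most $K$. Then both functionals exist and the remainder in \eqref{eq:expG} is at most $\gamma P(U\ne\one)$. Otherwise, counterexamples for $\pi_0=1,1/2,1/3,\dots$ would contradict Lemma \ref{lem:exp}. The empirical distribution converges weakly to $H_0$ a.s., which proves the first inequality. The second follows because $\psi_\Omega$ is uniformly bounded and complete rows contribute nothing to the sum. \qed

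\subsection{Proof of Theorem \ref{th:tail}}\label{pf:tail}

We first study the filter on one standardized column. Part (b) of the next lemma is used in Section \ref{pf:limit}. It follows the familiar way of differentiating a supremum through its contact set, as in \citet{Rag}.

\begin{lemma}\label{lem:filter}
Let $G_n=G_0+\epsilon_nh_n$ be distribution functions, with $0<\epsilon_n\to0$ and $h_n$ uniformly bounded. Let $T_n,S_n,\bar F_n,d_n$ be the quantities of Step I for $G_n$.
\begin{enumerate}[(a)]
\item $T_n$, $S_n-1$, $\sup_t|\bar F_n(t)-\bar F_0(t)|$ and $d_n-d_0$ are $O(\epsilon_n)$.
\item Suppose that $d_0=0$, that $h_n\to h$ uniformly, and that $h$ is continuous at $\pm t$ for all $t\in\{q\}\cup\partial\cT$. Put $\bar h(t)=h((-t)-)-h(t)$ and $\zeta(t)=\bar h(t)-\lambda(t)\bar h(q)$. Then $d_n/\epsilon_n\to\sup_{t\in\cT}\zeta(t)^+$, read as $0$ if $\cT$ is empty.
\end{enumerate}
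\end{lemma}

\begin{proof}
The bounds on $T_n$ and $S_n$ follow from $g(0)\ge g(q)>0$. Since $g$ is even and continuous and $tg(t)\to0$, the mean value theorem gives, uniformly in $t\ge0$,
\begin{equation}\label{eq:tailexp}
\begin{aligned}
\bar F_n(t)={}&\bar F_0(t)-2tg(t)(S_n-1)\\
&+\epsilon_n\{h_n((T_n-tS_n)-)-h_n(T_n+tS_n)\}+o(\epsilon_n).
\end{aligned}
\end{equation}
The terms linear in $T_n$ have cancelled. This proves (a).

In (b), $h$ inherits three properties from the $h_n$: it is right-continuous with left limits, it has only upward jumps, and it vanishes at $\pm\infty$. The atoms of $G_n$ at $T_n\pm qS_n$ have mass $o(\epsilon_n)$, so $\bar F_n(q)=1/2+o(\epsilon_n)$. Taking $t=q$ in \eqref{eq:tailexp} gives
\[
2qg(q)(S_n-1)=\epsilon_n\bar h(q)+o(\epsilon_n).
\]
Put $\zeta_n=(\bar F_n-\bar F_0)/\epsilon_n$. These functions are uniformly bounded. By \eqref{eq:tailexp}, $\zeta_n(t)\to\zeta(t)$ if $h$ is continuous at $\pm t$. Also $\limsup\zeta_n(s_n)\le\zeta(t-)$ if $s_n\to t<\infty$, and $\zeta_n(s_n)\to0$ if $s_n\to\infty$. Now
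\[
d_n/\epsilon_n=\sup_{t\ge\eta}\big\{(\bar F_0(t)-\bar F(t))/\epsilon_n+\zeta_n(t)\big\}^+ .
\]
Let $\cT_c$ be the set of $t\in\cT$ such that $h$ is continuous at $\pm t$. Evaluating at these points gives $\liminf d_n/\epsilon_n\ge\sup_{\cT_c}\zeta^+$.

For the upper bound, take near-maximizers that converge in $[\eta,\infty]$ along a subsequence. The first term in braces is never positive, and it tends to $-\infty$ if the limit is finite and outside $\cT$. Hence $\limsup d_n/\epsilon_n\le\sup_{t\in\cT}\zeta(t-)^+$.

Each point of $\cT\setminus\cT_c$ is interior to $\cT$, so it is a limit from the left of points of $\cT_c$. Since $\zeta(t)\le\zeta(t-)$, both bounds equal $\sup_\cT\zeta^+$.
\end{proof}

\emph{Proof of Theorem \ref{th:tail}(i).}
Let $\epsilon_n$ be the largest Kolmogorov distance between $G_0$ and the empirical distributions of $Z_1,\dots,Z_p$. Almost surely, at most two values in a column lie at any given distance from its median. So $\pi_n\le\sum_j(d_j+2/n)$. Lemmas \ref{lem:exp} and \ref{lem:filter}(a) give
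\[
\wh\theta=O\Big(\epsilon_n+\frac1n+\Big\|\frac1n\sum_i\psi(X_i)\Big\|\Big)\quad\text{a.s.}
\]
The function $\psi$ is bounded and has mean zero. Both rates follow from the central limit theorems and the laws of the iterated logarithm for sample means and empirical distribution functions.

If the condition number of $\wh\Omega$ is only bounded in probability, replace $\wh\Omega$ by a multiple of the identity whenever that number exceeds $K$. For large $K$ this changes the estimator with arbitrarily small probability. \qed

\medskip
\emph{Proof of Theorem \ref{th:tail}(ii) and (iii).}
We have $0<d_0\le1/2$, and $\bar F_0$ is strictly decreasing where it is positive. By Lemma \ref{lem:filter}(a), all cutoffs converge a.s.\ to the solution $t_0$ of $\bar F_0(t_0)=d_0$. As $B$ is lower triangular, $\{|Z_1|\le t_0\}$ is the slab $\cB=\{|Y_1|\le t_*\}$.

Consider the fraction of rows with $U_i\ne I(X_i\in\cB)\one$. Its upper limit is a.s.\ at most
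\[
\omega=\sum_jP(\{|Z_j|\le t_0\}\,\triangle\,\cB).
\]
We can write $Z_j=rZ_1+\sqrt{1-r^2}\,W$, where $r$ is the corresponding correlation and $(Z_1,W)$ has a spherical law not depending on $\Sigma_0$. So $\omega\to0$ as the absolute correlations tend to one. Define
\[
L_*(\beta,\tau)=E[\ell(X,\one;\beta,\tau)I(\cB)],
\]
which does not depend on $(\mu_0,\Sigma_0)$. By \eqref{eq:layer} and \eqref{eq:rao}, the sample criterion $L_n$ satisfies
\[
\limsup_n\ \sup_{\beta,\tau,\Omega}|L_n-L_*|\le2c_p\,\omega\quad\text{a.s.}
\]

Suppose (ii) or (iii) were false. Then we could choose matrices $\Sigma_0$ and samples, indexed by $l$, whose criteria converge uniformly to $L_*$ and whose estimates satisfy $A_l\to0$. In case (ii) we would also have $\tau_l\to0$. We obtain a contradiction in both cases by proving that
\begin{equation}\label{eq:claim}
\tau_l\to\tau<0\text{ along a subsequence,}\qquad P(R>t_*\mid\cB)\le b .
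\end{equation}

We have $L_*(0,\tau)<0$ for large $\tau$, and
\[
L_*(\beta,\tau)\ge c_p\{(1-b)(1-d_0)-H_0(Q_\beta\le a_1c_pe^\tau)\}.
\]
As in Lemma \ref{lem:exp}, the minimizers $(\beta_l,\widetilde\tau_l)$ therefore exist and are bounded. Along a subsequence they converge to some $(\beta_*,\tau)$ with $\beta_*=(m,0)$. By \eqref{eq:char},
\[
0=L_*(\beta_*,\tau)=\min_\beta L_*(\beta,\tau).
\]
Thus $\rho(e^{-\tau}\|Y-m\|^2/c_p)$ has conditional mean $b$ given $\cB$. The conditional law has convex support, so this continuous function takes values in $(0,1)$ with positive probability. Hence $\partial_\tau L_*(\beta_*,\tau)<0$. The last equation in \eqref{eq:char} and monotonicity then give $\tau_l\to\tau$.

The inequality of \citet{Anderson} states that $\int_{E+m}f\le\int_Ef$ if $E$ is symmetric and convex and $f\ge0$ is even and integrable with convex upper level sets. Apply it to balls and to $f(y)=f_0(\|y\|^2)I(|y_1|\le t_*)$. With \eqref{eq:layer} it gives $L_*(0,\tau)\le L_*(\beta_*,\tau)$. So $\beta=0$ is also a minimizer, and $L_*(0,\tau)=0$.

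The gradients in $A$ of $L_*$ and of $L_0$ now both vanish at $(0,\tau)$. The $(1,1)$ entry of their difference gives
\[
E\big[\rho'(e^{-\tau}R^2/c_p)\,(Y_1^2-R^2/p)\,I(|Y_1|>t_*)\big]=0 .
\]
Given $R$, the variable $Y_1^2$ has mean $R^2/p$. If $R>t_*$, the event $|Y_1|>t_*$ has conditional probability in $(0,1)$. So the conditional mean of $(Y_1^2-R^2/p)I(|Y_1|>t_*)$ is positive for $R>t_*$, and it is zero otherwise. Hence $\rho'(e^{-\tau}R^2/c_p)=0$ a.s.\ on $\{R>t_*\}$.

The support of $R$ is an interval extending beyond $t_*$. So $\rho(e^{-\tau}R^2/c_p)$ is identically $0$ or identically $1$ on $\{R>t_*\}$. In the first case it would vanish a.s., by monotonicity, contradicting $L_*(0,\tau)=0$. It therefore equals $1$ there. This gives $b\ge P(R>t_*\mid\cB)$ and
\[
L_0(0,\tau)=L_*(0,\tau)+c_p(1-b)d_0>0 .
\]
By Lemma \ref{lem:pop}(b), $\tau<0$. This proves \eqref{eq:claim}. \qed

\subsection{Proof of Theorem \ref{th:limit}}\label{pf:limit}

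A \emph{box} $J$ is a product of intervals $J_1,\dots,J_p$ in the coordinates $Z_1,\dots,Z_p$. Let $u_J(x)$ have entries $I(Z_j\in J_j)$, and put
\[
\chi_{J,\Omega}(x)=\psi_\Omega(x,u_J(x))-\psi(x).
\]
The next lemma gives the mean effect of flagging distant cells.

\begin{lemma}\label{lem:far}
Let $f_0>0$ and let $\Omega_n$ have bounded condition numbers. Let $J_n$ be boxes whose sides have centers tending to $0$ and half-lengths $s_{nj}\to\infty$, with $s_{nj}=\infty$ allowed. Put $v_{nj}=H_0(Z_j\notin J_{nj})$, $v_n=\max_jv_{nj}$ and $M_n=\int\chi_{J_n,\Omega_n}dH_0$. Then $M_n=O(v_n)$, and:
\begin{enumerate}[(a)]
\item $M_n^\beta=o(v_n)$;
\item $M_n^\tau\le-\kappa v_n$ for large $n$, where $\kappa=(1-b)(c_p-c_{p-1})/\alpha_3>0$;
\item if $H_0$ is normal, $M_n^\tau=-\sum_j\kappa_jv_{nj}+o(v_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, if $j\ne l$ and $\Sigma_{0,jl}\ne0$, then for each $C>0$,
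\begin{equation}\label{eq:angle}
P(|Z_l|\le C,\ |Z_j|>t-C)=o\{P(|Z_j|>t+C)\},\qquad t\to\infty .
\end{equation}
Write $Z_j=rZ_l+\sqrt{1-r^2}\,W$, where $0<|r|<1$ and $(Z_l,W)$ is spherical with radius $\varrho$. Choose $1<\gamma<(1-r^2)^{-1/2}$. On the event on the left, for large $t$,
\[
\varrho\ge(t-2C)/\sqrt{1-r^2}\ge\gamma(t+C).
\]
Given any radius $\varrho\ge\gamma(t+C)$, the angle is uniform. So the conditional probability of $|Z_l|\le C$ is at most $C/t$, while that of $|Z_j|>t+C$ is at least a positive constant depending only on $\gamma$. Integrating over $\varrho$ proves \eqref{eq:angle}.

Choose $C_0$ so that $\psi^\beta_{\Omega_n}(x,u)=0$ and $\rho(\|y_u\|^2/c_{p(u)})=1$ outside $E_u=\{\|y_u\|\le C_0\}$, for all $n$ and all $u\ne0$. For large $n$ every flagged row lies outside $E_\one$, so that
\begin{equation}\label{eq:flagged}
\psi(x)=(0,\ 0,\ c_p(1-b)/\alpha_3)\quad\text{whenever }u_{J_n}(x)\ne\one .
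\end{equation}
On these rows $\psi^\tau_{\Omega_n}\le c_{p-1}(1-b)/\alpha_3$. Their probability lies between $v_n$ and $pv_n$. This gives (b), and $M_n=O(v_n)$ because $\chi$ is bounded.

(a) Fix $u\ne0,\one$. Split $Z_j=Z_j^\parallel+Z_j^\perp$ according to $Y=\Pi_uY+(I-\Pi_u)Y$. For some constant $C$, all $|Z_j^\parallel|\le C-1$ on $E_u$. If $u_l=1$ then $Z_l=Z_l^\parallel$, so for large $n$ this cell is not flagged on $E_u$. Therefore, on $E_u$,
\[
u_{J_n}(X)=u\iff Z_j\notin J_{nj}\text{ for all }j\text{ with }u_j=0 .
\]
Replace each $Z_j$ on the right by $Z_j^\perp$. The new event depends only on $(I-\Pi_u)Y$. Given this vector, $\Pi_uY$ is spherical in the range of $\Pi_u$. By \eqref{eq:psi}, the integral of $\psi^\beta_{\Omega_n}(X,u)$ over the new event is zero, whatever the value of $r_u$.

It remains to bound the probability that the two events differ within $E_u$. If $\Sigma_{0,jl}=0$ for all $l$ with $u_l=1$, then $Z_j^\perp=Z_j$. So the events can differ only if, for some pair with $u_j=0$, $u_l=1$ and $\Sigma_{0,jl}\ne0$, we have $|Z_l|\le C$ and $|Z_j|>s_{nj}-C$. This has probability $o(v_{nj})$, by \eqref{eq:angle} and $v_{nj}\ge P(|Z_j|>s_{nj}+C)$. Summing over $u$ and using \eqref{eq:flagged} proves (a).

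(c) We use the asymptotic independence of normal extremes \citep{Sibuya}. Let $j\ne l$ have correlation $r$, and put $t=\min(s_{nj},s_{nl})$. The probability that both cells are flagged is at most
\[
P(|Z_j|+|Z_l|>2t-2)\le4\exp\{-(t-1)^2/(1+|r|)\}=o\{\Phi(-t-1)\}=o(v_n).
\]
Let $u_{-j}$ be the pattern whose only zero is in position $j$. By \eqref{eq:flagged},
\[
\alpha_3M_n^\tau=\sum_jE\Big[\Big(c_{p-1}\Big\{\rho\Big(\frac{\|\Pi_{u_{-j}}Y\|^2}{c_{p-1}}\Big)-b\Big\}-c_p(1-b)\Big)I(Z_j\notin J_{nj})\Big]+o(v_n).
\]
If $Z_j$ is uncorrelated with the other coordinates, then $\|\Pi_{u_{-j}}Y\|^2$ is $\chi^2_{p-1}$ and independent of $Z_j$. The term in braces then contributes zero, by the definition of $c_{p-1}$. Otherwise \eqref{eq:angle} shows that it equals $1-b$ on $\{Z_j\notin J_{nj}\}$, except on a set of probability $o(v_{nj})$. These are the two cases of \eqref{eq:kappa}.
\end{proof}

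We now combine the lemmas in a deterministic statement that yields both the limit law and the influence function. Treating a data-dependent trimming region as the index of an empirical process follows \citet{Lop99}. Fix $K$. Let $\cF$ consist of the indicators of boxes, the coordinates of $\psi$, and the coordinates of all $\chi_{J,\Omega}$ for which $\Omega$ has condition number at most $K$.

\begin{lemma}\label{lem:dir}
Let $f_0>0$, $d_0=0$ and $0<\epsilon_n\to0$. Let $H_n$ be distributions such that $\int f\,d(H_n-H_0)/\epsilon_n$ converges uniformly on $\cF$ to a bounded limit $\Gamma(f)$, extended by linearity. Suppose that $\Gamma(f_n)\to0$ whenever $f_n\in\cF$ tends to zero pointwise, and that $\Gamma(I(Z_j=\pm t))=0$ for all $j$ and $t\in\{q\}\cup\partial\cT$. Define $D_j$ by \eqref{eq:D}.

Let $\theta_n$ be 2SGS at $H_n$, with any initial matrices of condition number at most $K$. Then $\theta_n^S/\epsilon_n\to\Gamma(\psi)$ and $\beta_n-\beta_n^S=o(\epsilon_n)$. For some constant $C$, every limit point of $(\tau_n-\tau_n^S)/\epsilon_n$ lies in
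\[
[-C\max_jD_j,\ -\kappa\max_jD_j].
\]
If $H_0$ is normal, this sequence converges to $-\sum_j\kappa_jD_j$.
\end{lemma}

\begin{proof}
Convergence on boxes gives $H_n\to H_0$ weakly. Lemma \ref{lem:filter}(b), with $h(t)=\Gamma(I(Z_j\le t))$, gives $d_j/\epsilon_n\to D_j$. Since $\bar F_0>0$ everywhere, Lemma \ref{lem:filter}(a) shows that $t_j\to\infty$. So the filter is $u_{J_n}$, for boxes $J_n$ as in Lemma \ref{lem:far}.

If $t_j=\infty$, then $d_j=v_{nj}=0$. Otherwise
\[
\bar F_{H_n,j}(t_j)\le d_j\le\bar F_{H_n,j}(t_j-).
\]
Each bound is the $H_n$-probability of two half-spaces whose indicators tend to zero pointwise and whose total $H_0$-probability is $v_{nj}$. So both bounds equal $v_{nj}+o(\epsilon_n)$. It follows that $v_{nj}/\epsilon_n\to D_j$ and $\pi_n=O(\epsilon_n)$.

The functions $\chi_{J_n,\Omega_n}$ also tend to zero pointwise. Hence Lemma \ref{lem:exp} gives
\[
\theta_n-\theta_n^S=\int\chi_{J_n,\Omega_n}\,dH_n+o(\epsilon_n)=M_n+o(\epsilon_n).
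\]
The claims follow from Lemma \ref{lem:far} and \eqref{eq:expS}.
\end{proof}

\emph{Proof of Theorem \ref{th:limit}.}
As in the proof of Theorem \ref{th:tail}(i), we may assume that $\wh\Omega$ has condition number at most $K$. We have
\[
\chi_{J,\Omega}(x)=\sum_u\{\psi_\Omega(x,u)-\psi(x)\}\,I(u_J(x)=u).
\]
The first factor in each term depends on $\Omega$ only through $r_u$. It is bounded and, in the supremum norm, Lipschitz in $r_u$ on a compact interval. The sets $\{u_J=u\}$ form a Vapnik--Chervonenkis class. So $\cF$ is uniformly bounded and has polynomial uniform covering numbers. It is also pointwise measurable.

For such a class, the empirical process of a sample from $H^{(n)}$ converges in $\ell^\infty(\cF)$ to $\mathbb G$ whenever $H^{(n)}\to H_0$ in total variation. The paths of $\mathbb G$ are bounded and $L^2(H_0)$-continuous \citep[Section 2.8.3]{VW}. So the empirical distribution $H_n$ satisfies $\sqrt n(H_n-H_0)\to_d\Gamma$. By the almost sure representation theorem \citep[Theorem 1.10.4]{VW}, we may assume that this convergence is almost sure. Path continuity, dominated convergence for $\nu$, and Assumption \ref{as:local} show that almost every path satisfies the hypotheses of Lemma \ref{lem:dir}, with $\epsilon_n=n^{-1/2}$.

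That lemma proves (i), the convergence in (iii), and the ``if'' part of (ii). If $t\in\cT$, then $t>q$ and $\xi_{1,t}$ is not $H_0$-a.s.\ constant. So $\Gamma(\xi_{1,t})$ is a non-degenerate normal variable, and $P(D_1>0)>0$. This proves the ``only if'' part of (ii) and the claim about the mean in (iii).

It remains to show that $\tau_\infty=\Gamma(\psi^\tau)-\sum_j\kappa_jD_j$ is not normal. For every $t\ge\eta$,
\[
\tau_\infty\le\Gamma(\psi^\tau)\qquad\text{and}\qquad\tau_\infty\le\Gamma(\psi^\tau-\kappa_1\xi_{1,t}).
\]
Two normal variables that are a.s.\ ordered have ordered quantile functions, and hence equal variances. If $\tau_\infty$ were normal, we would therefore have $\operatorname{Var}(\psi^\tau-\kappa_1\xi_{1,t})=\operatorname{Var}(\psi^\tau)$ for all $t\ge\eta$. But as $t\to\infty$, $\lambda(t)\to0$ and $\bar F_0(t)=o(\lambda(t))$, so that
\[
\operatorname{Var}(\psi^\tau-\kappa_1\xi_{1,t})-\operatorname{Var}(\psi^\tau)=2\kappa_1\lambda(t)\operatorname{Cov}\{\psi^\tau,I(|Z_1|>q)\}+o(\lambda(t)).
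\]
The covariance is positive, because $E(\psi^\tau\mid Z_1)$ is a continuous, non-decreasing and non-constant function of $|Z_1|$. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{th:if}}\label{pf:if}

In both models, $(H_{\epsilon,x}-H_0)/\epsilon$ converges in total variation to a signed measure $\nu$. Under THCM, $\nu$ is the point mass at $x$ minus $H_0$. Under ICM, $\nu=\sum_j(H_0^{j,x}-H_0)$, where $H_0^{j,x}$ is the law of a clean row whose $j$th cell is set to $x_j$. In both cases, the $Z_j$-marginal of $\nu$ is the point mass at $z_j$ minus $N(0,1)$.

Here $\cT=[\eta,\infty)$. So Lemma \ref{lem:dir} applies along every sequence $\epsilon_n\downarrow0$, with $\Gamma(f)=\int f\,d\nu$. The influence functions of $\beta$ for the two functionals agree, and those of $\tau$ differ by $-\sum_j\kappa_jD_j$, where
\[
D_j=\sup_{t\ge\eta}\Big\{I(|z_j|>t)-\bar F(t)-\tfrac12\lambda(t)\operatorname{sign}(|z_j|-q)\Big\}^+ .
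\]
The derivative of $\Sigma$ with respect to $\tau$ at $\theta=0$ is $\Sigma_0$. It only remains to check that $D_j=\delta(z_j)$.

If $q<|z_j|<\eta$, the expression in braces is negative. If $|z_j|>\eta$, it is negative for $t\ge|z_j|$ and increasing on $[\eta,|z_j|)$, because $\lambda$ decreases on $[1,\infty)$. Its supremum is then its left limit at $|z_j|$. If $|z_j|<q$, the expression is $\lambda(t)/2-\bar F(t)$. With $\varphi=\Phi'$, its derivative is
\[
\varphi(t)\Big\{2-\frac{t^2-1}{2q\varphi(q)}\Big\},
\]
which is negative for $t^2>1+4q\varphi(q)\approx1.86$. So the supremum is attained at $t=\eta$. \qed

\begin{thebibliography}{99}

\bibitem[Agostinelli et~al.(2015)]{ALYZ}
Agostinelli, C., Leung, A., Yohai, V.~J. and Zamar, R.~H. (2015). Robust estimation of multivariate location and scatter in the presence of cellwise and casewise contamination. \emph{TEST} 24, 441--461. References are to the version arXiv:1406.6031.

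\bibitem[Alqallaf et~al.(2009)]{AVYZ}
Alqallaf, F., Van Aelst, S., Yohai, V.~J. and Zamar, R.~H. (2009). Propagation of outliers in multivariate data. \emph{Ann. Statist.} 37, 311--331.

\bibitem[Anderson(1955)]{Anderson}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

\bibitem[Centofanti et~al.(2025)]{CHR}
Centofanti, F., Hubert, M. and Rousseeuw, P.~J. (2025). Cellwise and casewise robust covariance in high dimensions. arXiv:2505.19925.

\bibitem[Danilov et~al.(2012)]{DYZ}
Danilov, M., Yohai, V.~J. and Zamar, R.~H. (2012). Robust estimation of multivariate location and scatter in the presence of missing data. \emph{J. Amer. Statist. Assoc.} 107, 1178--1186.

\bibitem[Davies(1987)]{Davies}
Davies, P.~L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. \emph{Ann. Statist.} 15, 1269--1292.

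\bibitem[Gervini(2003)]{Gervini}
Gervini, D. (2003). A robust and efficient adaptive reweighted estimator of multivariate location and scatter. \emph{J. Multivariate Anal.} 84, 116--144.

\bibitem[Gervini and Yohai(2002)]{GY}
Gervini, D. and Yohai, V.~J. (2002). A class of robust and fully efficient regression estimators. \emph{Ann. Statist.} 30, 583--616.

\bibitem[Ghosh et~al.(2026)]{GAB}
Ghosh, A., Agostinelli, C. and Basu, A. (2026). A composite divergence approach to robust multivariate estimation under cellwise and casewise contamination. arXiv:2608.18914.

\bibitem[Hubert et~al.(2026)]{HRR}
Hubert, M., Raymaekers, J. and Rousseeuw, P.~J. (2026). Cellwise outliers. arXiv:2604.14182.

\bibitem[Leung et~al.(2017)]{LYZ}
Leung, A., Yohai, V.~J. and Zamar, R.~H. (2017). Multivariate location and scatter matrix estimation under cellwise and casewise contamination. \emph{Comput. Statist. Data Anal.} 111, 59--76.

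\bibitem[Leung et~al.(2016)]{LZZ}
Leung, A., Zhang, H. and Zamar, R.~H. (2016). Robust regression estimation and inference in the presence of cellwise and casewise contamination. \emph{Comput. Statist. Data Anal.} 99, 1--11.

\bibitem[Lopuha\"a(1989)]{Lop89}
Lopuha\"a, H.~P. (1989). On the relation between S-estimators and M-estimators of multivariate location and covariance. \emph{Ann. Statist.} 17, 1662--1683.

\bibitem[Lopuha\"a(1999)]{Lop99}
Lopuha\"a, H.~P. (1999). Asymptotics of reweighted estimators of multivariate location and scatter. \emph{Ann. Statist.} 27, 1638--1665.

\bibitem[Raghavachari(1973)]{Rag}
Raghavachari, M. (1973). Limiting distributions of Kolmogorov--Smirnov type statistics under the alternative. \emph{Ann. Statist.} 1, 67--73.

\bibitem[Ranga Rao(1962)]{Rao}
Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} 33, 659--680.

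\bibitem[Raymaekers and Rousseeuw(2024)]{RR}
Raymaekers, J. and Rousseeuw, P.~J. (2024). The cellwise minimum covariance determinant estimator. \emph{J. Amer. Statist. Assoc.} 119, 2610--2621.

\bibitem[Saraceno and Agostinelli(2021)]{SA}
Saraceno, G. and Agostinelli, C. (2021). Robust multivariate estimation based on statistical depth filters. \emph{TEST} 30, 935--959.

\bibitem[Sibuya(1960)]{Sibuya}
Sibuya, M. (1960). Bivariate extreme statistics, I. \emph{Ann. Inst. Statist. Math.} 11, 195--210.

\bibitem[van der Vaart and Wellner(1996)]{VW}
van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\end{thebibliography}
\end{document}
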